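# On the complexity of Policy Iteration for PageRank Optimization with $k$ controlled nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Policy Iteration (PI) for maximizing the PageRank of a target node by switching $f$ free edges, which leave the target or one of $k$ other nodes. Hollanders, Delvenne and Jungers proved a linear bound on the number of iterations for $k=1$ and suggested that their result might extend to larger cases. We determine the exponent of the worst case to within one. For every fixed $k\ge2$, their version of PI makes $O(f^k)$ iterations, and it can make $\Omega(f^{k-1})$. For $k=2$ it can make $\Omega(f^{3/2})$. The lower bounds use unweighted graphs of polynomial size, unit costs, a chosen initial policy, and a zapping probability that is zero or exponentially small. For fixed $k$ and uniform zapping with probability $c>0$ on $n$ nodes, we also prove a bound of $O(f\log^{k+1}(n/c))$ iterations, in which the exponent cannot be lowered below $k-2$.

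## 1 Introduction

The PageRank of a node is the long-run frequency with which a random surfer visits it [BP98]. The surfer follows links uniformly at random, except that with some *zapping* probability $c$ it restarts from a random node. In PageRank Optimization (PRO), some edges are *free*, and one chooses which of them to activate so as to maximize the PageRank of a target. We call a node *controlled* if it is not the target and some free edge leaves it. A webmaster typically controls few pages, each with many possible links. The number $k$ of controlled nodes is then much smaller than the number $f$ of free edges.

Csáji, Jungers and Blondel [CJB09] modeled PRO as a Markov Decision Process (MDP) and solved it in polynomial time by linear programming; see also [FABG10]. They also adapted Policy Iteration (PI) [How60] to it. Hollanders, Delvenne and Jungers [HDJ, HDJ11] showed that this algorithm is polynomial for fixed $c>0$, with a bound proportional to $1/c$, and exponential if costs of both signs are allowed. They also proved the following.

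**Theorem 1** ([HDJ, HDJ11]). *Without zapping, PI solves PRO with one controlled node in $O(f)$ iterations.*

They suggested that similar arguments might cover larger cases. Having never observed more than $f$ iterations, they also conjectured a polynomial bound for all instances [HDJ11, Conjecture 1].

For general MDPs, PI is strongly polynomial when the discount factor is fixed [Ye11, HMZ13], and exponential otherwise [Fea10]. Exponential examples also exist for reachability objectives [CY23] and for deterministic MDPs [ZY26]. These examples rely on a growing number of decision states, so they do not show what happens for fixed $k$. Ashutosh et al. [A+20] obtained $\Omega(a^{n/2})$ iterations with $n$ states and $a$ actions per state, but for a switching rule designed for that purpose.

Our first contribution determines how far Theorem 1 extends. Let $I(k,f)$ be the largest number of iterations of the algorithm of [CJB09, HDJ11], without zapping, over instances with at most $k$ controlled nodes and at most $f$ free edges. For $k\ge2$ and $f\ge6k$, Theorems 2 and 5 give

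$$\left\lfloor \frac{f}{3k}\right\rfloor^{k-1}\ \le\ I(k,f)\ \le\ \left(\frac{3f}{k}\right)^{k}+f+2 .$$

Thus $\log I(k,f)=\Theta(k\log(f/k))$ throughout this range. PI is polynomial for each fixed $k$, but the degree must grow with $k$. In particular, the conjecture is false. The linear bound already fails for $k=2$ (Theorem 3).

Our second contribution concerns zapping. For fixed $k$, the dependence on $1/c$ is polylogarithmic rather than linear (Theorem 4), and the exponent of the logarithm is $k$ up to an additive constant.

## 2 PI can need $\Omega(f^{k-1})$ iterations to solve PRO

We begin with the definitions. The graph has $n$ nodes and a target $v$. Edges that are not free are *fixed*, and are always active. A policy $\mu$ specifies the active free edges, and $\mu(u)$ denotes the set of all active edges leaving $u$. With probability $c\in[0,1)$ the surfer jumps to a uniformly chosen node. Otherwise it follows a uniformly chosen edge of $\mu(u)$.

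Let $\varphi_u$ be the expected time to reach $v$ from $u$, with $\varphi_v=0$. A policy is *proper* if every $\mu(u)$ is nonempty and every $\varphi_u$ is finite. The initial policy is always assumed proper.

Write $\bar\varphi$ for the mean of $\varphi$ over all nodes, and $m_u$ for its mean over the active successors of $u$. The quantity $1+c\bar\varphi+(1-c)m_u$ equals $\varphi_u$ when $u\ne v$. When $u=v$, it is the expected return time, whose inverse is the PageRank of $v$. The *advantage* of an edge $e=(u,w)$ is $g_e=(1-c)(m_u-\varphi_w)$. Hence

$$\sum_{e\in\mu(u)}g_e=0,\qquad\text{and}\qquad g_e=\varphi_u-1-c\bar\varphi-(1-c)\varphi_w\quad\text{if }u\neq v. \tag{1}$$

An iteration of PI evaluates the current policy. Then, at every node $u$, it activates exactly the free edges with $g_e\ge\theta_u$. There are two natural thresholds.

1. The *edge rule* takes $\theta_u=0$. For $c=0$, this is the algorithm of [CJB09, HDJ11]. It maximizes the total advantage of the edges chosen at $u$.
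2. The *node rule* takes for $\theta_u$ the largest mean advantage of a nonempty admissible set of edges leaving $u$. The chosen set attains this mean. This is Howard's algorithm when an action is a whole set of links, as in [FABG10].

In both cases,

$$0\le\theta_u\le\max\{g_e: e\text{ leaves }u\}. \tag{2}$$

PI stops when the policy does not change.

**Theorem 2.** *For all integers $k,B\ge2$, there is a PRO instance with $k$ controlled nodes, $f\le3(k-1)B$ free edges and $O(k^5B^2\log B)$ nodes, together with an initial policy and a number $c_0\ge 2^{-O(k^3B\log B)}$, such that the following holds for both rules and every $c\in[0,c_0]$.*

*PI makes at least $2B^{k-1}-1$ iterations. Each of its first $2B^{k-1}-1$ policies gives the target at most $2^{-f}$ times the optimal PageRank.*

**Theorem 3.** *For every $B\ge2$, there is a PRO instance of size polynomial in $B$, without zapping, with two controlled nodes and $3B^2-2$ free edges, on which both rules make at least $B^3-1$ iterations from a suitable initial policy.*

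The construction rests on two ideas. First, an edge that almost always leads the surfer back to its origin behaves like an edge of small weight. Widely separated weights then make each node follow the *first* improving edge in a prescribed list. Small weights were proposed in [HDJ11] as a way to imitate exclusive actions, and [HDJ] encodes probabilities by unweighted gadgets.

Second, such lists let a single node store a digit in base $B$. A node keeps its digit by alternating between two almost identical edges. This is a form of the delaying technique of Friedmann [Fri09] and Fearnley [Fea10].

### 2.1 From ordered lists to graphs

Number the controlled nodes $0,\dots,k-1$, give them variables $x_0,\dots,x_{k-1}$, and set $x_k=0$. A *form* of node $i$ is an affine function

$$F(x)=b+\sum_{0\le l\le k,\ l\ne i}a_l\,(x_l-x_i),\qquad a_l\ge0 .$$

Each node has an ordered list of forms. The last is called fixed, and the others free. The fixed form of node $0$ must be a positive constant. That of any other node $i$ must be a positive constant or a positive multiple of $x_0-x_i$.

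A *schedule* of length $T$ selects, for each time $t=1,\dots,T$, one form of each node, called its *leader*, subject to three conditions.

- **(S1)** The $k$ leaders at time $t$ have a unique common zero $x(t)$.
- **(S2)** No other form vanishes at $x(t)$. A fixed form that is not a leader is positive there.
- **(S3)** For $t<T$, the leader of a node at time $t+1$ is its first form that is positive at $x(t)$. Its other forms that are positive at $x(t)$ are also positive at $x(t+1)$.

**Lemma 1.** *Consider a schedule of length $T$ with $f\ge k\ge2$ free forms. Suppose that all coefficients are integers, and that $|b|+\sum_l a_l\le M$ for every form, where $M\ge f$. Then there is a PRO instance with $k$ controlled nodes, $f$ free edges and $O(f^2k^2\log M)$ nodes, an initial policy, and $c_0\ge M^{-O(fk)}$, with the following property.*

*For every $c\in[0,c_0]$, both rules make at least $T$ iterations, and each of the first $T$ policies achieves at most $2^{-f}$ times the optimal PageRank.*

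*Proof.* Let $C$ be a large absolute constant, and let $\varepsilon$ be the largest power of $1/2$ not exceeding $M^{-Ck}$. Put $D=(f+2)\log_2(1/\varepsilon)$, so that $2^{-D}=\varepsilon^{f+2}$.

**The graph.** The target has one fixed edge, to node $0$. We add a *trap* with nodes $u_0,\dots,u_h$, where $h=4D$. Node $u_0$ links to $u_1$. For $1\le j\le h$, node $u_j$ links to $u_0$ and $u_{j+1}$, where $u_{h+1}=v$.

Without zapping, the differences $\delta_j=\varphi_{u_0}-\varphi_{u_j}$ satisfy $\delta_1=1$ and $\delta_{j+1}=2\delta_j+2$. The hitting time from $u_0$ is therefore $\Lambda=3\cdot2^{4D}-2$.

For the form $F_e$ in position $s\ge1$ of the list of node $i$, we create an edge $e$ leaving $i$. It is free or fixed according to the form. Put $w_e=\varepsilon^s$. The edge enters a private gadget with the following exits.

| Exit | Probability |
|---|---|
| controlled node $l\ne i$ | $w_ea_l$ |
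| target $v$ | $w_e\,(a_k/2+\varepsilon\max(b,0))$ |
| trap entrance $u_0$ | $w_e\,(a_k/2+\varepsilon\max(-b,0))$ |
| node $i$ | the remainder |

The remainder is at least $1-\varepsilon M>0$, and all these probabilities are multiples of $2^{-D}$. The gadget is a binary tree with one leaf at depth $j$ for each exit whose probability has $j$-th binary digit $1$ [KY76]. Each leaf links to its exit.

The gadget has $O(kD)$ nodes, which gives the stated size. The expected number $\lambda_e$ of steps from $i$ through $e$ to an exit is at most $D+2$. Every node reaches $v$ along fixed edges, so all policies are proper.

**Advantages.** Suppose first that $c=0$. Given a policy, set $x_u=(1-2\varphi_u/\Lambda)/\varepsilon$ for each exit $u$. Then $x_v=1/\varepsilon$ and $x_{u_0}=-1/\varepsilon$. Conditioning on the exit of the gadget gives

$$g_e=\frac{\varepsilon\Lambda w_e}{2}\,\tilde F_e(x),\qquad \tilde F_e(x)=F_e(x)-\varepsilon|b|\,x_i-\frac{2\lambda_e}{\varepsilon\Lambda w_e}. \tag{3}$$

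Here $\varepsilon\Lambda w_e/2\ge2^{3D}$, so the last term is at most $\varepsilon$ in absolute value.

**One iteration.** Say that a policy *conforms to time $t$* if, at each controlled node, the first active edge is the leader at time $t$ and all other active edges have forms positive at $x(t)$. Initially we activate only the fixed edges and the leaders at time $1$. By (S2), this policy conforms to time $1$.

Take a policy that conforms to time $t$. The linear system in (S1) is integral, with a nonzero determinant of absolute value at most $(2M)^k$. By Cramer's rule, its inverse and its solution have norms at most $M^{O(k)}$. Moreover, every nonzero value $F_e(x(t))$ has absolute value between $(2M)^{-k}$ and $M^{O(k)}$.

By (1) and (3), the policy's vector $x$ satisfies $\sum_{e\in\mu(i)}w_e\tilde F_e(x)=0$ at each controlled node $i$. Divide this equation by the weight of the leader. The result is the system in (S1), with each coefficient changed by at most $\varepsilon M^{O(1)}$. Consequently,

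$$\|x-x(t)\|_\infty\le\varepsilon M^{O(k)},\qquad |\tilde F_e(x)-F_e(x(t))|\le\varepsilon M^{O(k)}, \tag{4}$$

with implicit constants independent of $C$. For $C$ large enough, we obtain three facts.

1. The advantage of every edge other than a leader has the sign of $F_e(x(t))$.
2. A free leader has negative advantage. Indeed, the active advantages sum to zero, and all the others, including that of the fixed edge, are positive.
3. At each node, the first form positive at $x(t)$ has the strictly largest advantage, because consecutive weights have ratio $\varepsilon$.

The prefactor in (3) ensures that each of these inequalities holds with a margin of at least $1$.

By (2), every free edge active in the next policy has a form positive at $x(t)$, and the first positive form of each node is active. If $t<T$, then (S2) and (S3) show that the next policy conforms to time $t+1$. Its leaders differ from the current ones, so PI does not stop.

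**PageRank.** For a conforming policy, (4) gives $|\varepsilon x_i|\le1/2$, hence $\Lambda/4\le\varphi_i\le3\Lambda/4$ at every controlled node. The return time to $v$ is thus at least $1+\Lambda/4$.

If instead all free edges are off, each excursion from node $0$ takes at most $D+2$ steps. It reaches $v$ with probability at least $2^{-D}$, and otherwise returns to node $0$. The return time is then at most $1+(D+2)2^D$. The ratio of the two return times exceeds $2^{D}\ge2^{f+2}$.

**Zapping.** Under all the policies just considered, every hitting time is at most $2\Lambda$. Let $P$ and $P_c$ be the transition matrices on the non-target nodes without and with zapping, and let $\varphi^{(c)}$ be the hitting times with zapping. Then

$$\varphi^{(c)}-\varphi=(I-P)^{-1}(P_c-P)\varphi^{(c)},\qquad \|(I-P)^{-1}\|_\infty\le2\Lambda,\qquad\|P_c-P\|_\infty\le2c .$$

For $c\le c_0:=\Lambda^{-3}$, all hitting times, advantages and return times therefore change by $O(1/\Lambda)$. The margins above absorb this change. ∎

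### 2.2 Counting with one node per digit

*Proof of Theorem 2.* Put $N_0=1$, $N_j=2B^{j-1}$ for $1\le j\le k$, and $N=N_k$. For $1\le t<N$, write

$$t=\sum_{j=0}^{k-1}d_jN_j,\qquad d_0\in\{0,1\},\qquad 0\le d_j<B\ \text{ for } j\ge1 .$$

Let $r_j=t\bmod N_j$, and let $m=m(t)$ be the position of the lowest nonzero digit. Let $\eta=N^{-A}$, where the integer $A$ is a large absolute constant. Below, $o(1)$ denotes a quantity bounded by $\eta N^{O(1)}$. We choose $A$ so that all such quantities are less than $1/2$ in absolute value.

**The lists.** Node $0$ has the free forms

$$E_{j,d}=x_{j+1}+dN_j-x_0\qquad(0\le j<k,\quad 1\le d<N_{j+1}/N_j),$$

in lexicographic order of $(j,d)$, followed by the fixed form $1$.

For $0\le d<B$, node $j\ge1$ has the free forms

$$P_{j,d}=x_{j+1}+dN_j-x_j+\eta\,[\,2(N_j-2)(x_0-x_j)-1\,],$$

$$Q_{j,d}=x_{j+1}+dN_j-x_j+\eta\,[\,2(N_j-1)(x_1-x_j)+2\,].$$

They are ordered $P_{j,0},Q_{j,0},P_{j,1},Q_{j,1},\dots$, and followed by the fixed form $x_0-x_j$. In total there are $f=(k-1)(3B-1)+1$ free forms.

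**The leaders.** At time $t$, the leader of node $0$ is $E_{m,d_m}$. For $1\le j<m$, the leader of node $j$ is its fixed form. For $j\ge\max(m,1)$, it is $P_{j,d_j}$ if $t$ is even and $Q_{j,d_j}$ if $t$ is odd.

With $\eta$ replaced by $0$, the leader equations are triangular after reordering. Their inverse has entries in $\{0,\pm1\}$, and their solution is $x_j=t-r_j$. The terms in $\eta$ change the coefficients by $O(\eta N)$. Hence (S1) holds, and

$$x_j(t)=t-r_j+o(1). \tag{5}$$

If $m\ge1$, then $t$ is even, and subtracting the leader equations of nodes $0$ and $m$ also gives

$$x_0(t)-x_m(t)=\eta\,(1+o(1)). \tag{6}$$

We now check (S2) and (S3), evaluating all forms at $x(t)$. Statements about time $t+1$ assume $t+1<N$.

**Node $0$.** By (5), $E_{j,d}=(d-d_j)N_j-r_j+o(1)$. The integer $(d-d_j)N_j-r_j$ vanishes only for the leader, and it is positive exactly when $d>d_j$.

The first positive form is therefore $E_{j,d_j+1}$, where $j$ is the lowest position whose digit is not maximal. This is the leader at time $t+1$. The higher digits do not change, so the other positive forms remain positive.

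**Node $j\ge1$.** For $d\ne d_j$, both $P_{j,d}$ and $Q_{j,d}$ have the sign of $d-d_j$. The fixed form is positive for $j>m$ by (5), and for $j=m$ by (6). It remains to examine the pair with $d=d_j$.

Since $x_0-x_j=r_j+o(1)$ and $x_1-x_j=r_j-d_0+o(1)$, we have

$$P_{j,d_j}-Q_{j,d_j}=\eta\,[\,2(N_j-1)d_0-2r_j-3+o(1)\,]. \tag{7}$$

As $N_j$ is even, $r_j$ has the parity of $t$. This leaves four cases.

1. *$j<m$.* Here $t$ is even, $d_j=0$ and $x_0=x_1=x_j$. By (6), $x_{j+1}-x_j$ is either $0$ or $-\eta(1+o(1))$. Thus $P_{j,0}<0<Q_{j,0}$, and the first positive form is $Q_{j,0}$.
2. *$j\ge m$ and $t$ is even.* The leader $P_{j,d_j}$ vanishes and (7) is negative. The first positive form is $Q_{j,d_j}$.
3. *$t$ is odd and $r_j\le N_j-3$.* The leader $Q_{j,d_j}$ vanishes and (7) is positive. The first positive form is $P_{j,d_j}$. No carry reaches position $j$, so $m(t+1)<j$.
4. *$r_j=N_j-1$.* The leader $Q_{j,d_j}$ vanishes and (7) is negative. If $d_j<B-1$, the first positive form is $P_{j,d_j+1}$, and $m(t+1)=j$. Otherwise it is the fixed form, and $m(t+1)>j$.

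In every case (S2) holds, and the first positive form is the leader at time $t+1$. The same cases show that, at every time, all forms of node $j$ listed after its leader are positive. Applied at time $t+1$, this gives the second part of (S3).

We have obtained a schedule of length $N-1$. Multiplying all forms by $1/\eta$ makes their coefficients integers, with $\log M=O(k\log B)$. Lemma 1 completes the proof. ∎

### 2.3 Two controlled nodes

In the counter above, node $0$ stores only a parity bit. When $k=2$, it is better to give that node $B^2$ values. Node $1$ then keeps its digit by traversing the same short list many times.

*Proof of Theorem 3.* For $1\le t<B^3$, write $t=pB^2+r$ and $r=qB+s$, with $0\le p,q,s<B$. Take $\eta$ and $o(1)$ as before, with $N=B^3$.

Node $0$ has the same list and leaders as in Section 2.2, now for $N_0=1$, $N_1=B^2$ and $N_2=B^3$. For $0\le a<B$, node $1$ has the free forms

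$$L_{a,b}=aB^2-x_1+\eta\,[\,B(x_0-x_1)+b\,]\qquad(1\le b<B),$$

$$R_{a,b}=aB^2-x_1+\eta\,bB^2\qquad(0\le b<B).$$

They are grouped by increasing $a$. Within a group, the order is

$$R_{a,0},\ L_{a,1},\dots,L_{a,B-1},\ R_{a,1},\dots,R_{a,B-1}.$$

The fixed form is $1$. The two nodes have $3B^2-2$ free forms in total.

The leader of node $1$ at time $t$ is $R_{p,q}$ if $s=0$, and $L_{p,s}$ otherwise. As before, (S1) holds, and

$$x_0(t)=t+o(1),\qquad x_1(t)=pB^2+\eta\,(Br+s+o(1)).$$

The verification for node $0$ is unchanged. At node $1$, forms with $a\ne p$ have the sign of $a-p$, while

$$L_{p,b}=\eta\,(b-s+o(1)),\qquad R_{p,b}=\eta\,\big((b-q)B^2-(B+1)s+o(1)\big).$$

Since $(B+1)s<B^2$, only the leader vanishes. Moreover, $L_{p,b}$ is positive exactly when $b>s$, and $R_{p,b}$ exactly when $b>q$.

The first positive form is thus $L_{p,s+1}$ if $s<B-1$. Otherwise it is $R_{p,q+1}$ if $q<B-1$, and $R_{p+1,0}$ if $q=B-1$. In each case it is the next leader, and the same sign conditions show that all other positive forms stay positive. After multiplication by $1/\eta$, Lemma 1 applies. ∎

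## 3 When does PI solve PRO in polynomial time?

We give two upper bounds, which together show that Theorem 2 is close to the worst case. Both allow free edges at the target.

Let $\mu_0,\mu_1,\dots$ be the policies produced by PI, with the last one repeated forever, and let $\varphi^t$ be their hitting times. Both rules choose a set of nonnegative total advantage at each node. Hence $\varphi^t\ge\mathbf 1+P_{t+1}\varphi^t$, where $P_{t+1}$ is the new transition matrix on the non-target nodes. Iterating this inequality shows that $\mu_{t+1}$ is proper and that $\varphi^{t+1}\le\varphi^t$.

Let $t^*$ be the first index with $\varphi^{t^*+1}=\varphi^{t^*}$. By (1), the choices at controlled nodes depend only on $\varphi$. Also, $\varphi$ does not depend on the edges leaving $v$. So $\varphi$ is constant from time $t^*$ on.

From then on, the node rule always makes the same choice at $v$. Under the edge rule, $m_v$ cannot increase, so the sets $\mu_t(v)$ with $t>t^*$ can only shrink. In both cases,

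$$\text{PI makes at most } t^*+f+2 \text{ iterations.} \tag{8}$$

### 3.1 Zapping, or moderate hitting times

**Theorem 4.** *Consider a PRO instance with $n$ nodes, $k$ controlled nodes and $f$ free edges. If all hitting times under the initial policy are at most $H\ge1$, then both rules stop within*

$$2(f+1)\,\big(3+\log_2(n^3H)\big)^{k+1}$$

*iterations. With uniform zapping of probability $c>0$, one may take $H=n/c$.*

The proof groups policies by the orders of magnitude of their visit counts, an idea that Post and Ye [PY15] used for deterministic MDPs. Within each group, we measure progress towards the last policy of that group, rather than towards the optimum.

*Proof.* Put $\Psi(\mu)=\sum_u\varphi^\mu_u$. Let $y^\mu_u$ be the expected number of visits to $u\neq v$ before reaching $v$, summed over all starting nodes. Along the run, $1\le y_u\le nH$. Subtracting the evaluation equations of two proper policies gives

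$$\Psi(\mu)-\Psi(\nu)=\sum_{u\text{ controlled}}\frac{y^\nu_u}{|\nu(u)|}\sum_{e\in\nu(u)}g^\mu_e . \tag{9}$$

Set $z^\nu_u=y^\nu_u/|\nu(u)|$ for the edge rule, and $z^\nu_u=y^\nu_u$ for the node rule. In either case, the term of $u$ in (9) is $z^\nu_u$ times the quantity that the rule maximizes at $u$. The maximum of that quantity is nonnegative.

The *type* of $\nu$ is the vector of the integers $\lfloor\log_2z^\nu_u\rfloor$ over the controlled nodes. Put $K=3+\log_2(n^3H)$. Since $1/n\le z_u\le nH$, at most $K^k$ types occur. Assign to each step $t<t^*$ the type of $\mu_{t+1}$.

Fix a type, and let $s\le t^*$ be the last index for which $\mu_s$ has this type. For $t\le s$, put $\Delta_t=\Psi(\mu_t)-\Psi(\mu_s)$. This sequence decreases strictly to $\Delta_s=0$.

**Each step of this type halves $\Delta$.** For such a step $t$, we have $z^{\mu_s}\le2z^{\mu_{t+1}}$. Apply (9) with $\mu=\mu_t$, first for $\nu=\mu_s$ and then for $\nu=\mu_{t+1}$. Since $\mu_{t+1}$ is the maximizing choice at every node,

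$$\Delta_t\le2\big(\Psi(\mu_t)-\Psi(\mu_{t+1})\big),\qquad\text{that is,}\qquad \Delta_{t+1}\le\Delta_t/2. \tag{10}$$

**Each such step, except the last, can be charged to a free edge.** For an edge $e$ leaving a controlled node $u$, let $\gamma^t_e$ be the value of $g_e-\theta_u$ under $\mu_t$. All coordinates of $\varphi^t-\varphi^s$ lie in $[0,\Delta_t]$. By (1), the advantages at times $t$ and $s$ therefore differ by at most $\Delta_t$, and so do the thresholds. Thus $|\gamma^t_e-\gamma^s_e|\le2\Delta_t$.

Let $X$ be the set of free edges at controlled nodes on which $\mu_{t+1}$ and $\mu_{s+1}$ differ. For $e\in X$, exactly one of $\gamma^t_e$ and $\gamma^s_e$ is nonnegative, so $|\gamma^s_e|\le2\Delta_t$.

Both rules satisfy $\sum_{e\in\mu_{s+1}(u)}\gamma^s_e\ge0$. Since thresholds are nonnegative, it follows that

$$\sum_{e\in\mu_{t+1}(u)}g^{\mu_s}_e\ \ge\sum_{e\in\mu_{t+1}(u)}\gamma^s_e\ \ge\ -\sum_{e\in X,\ e\text{ leaves }u}|\gamma^s_e| .$$

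Now (9), with $\mu=\mu_s$ and $\nu=\mu_{t+1}$, gives $\Delta_{t+1}\le nH\sum_{e\in X}|\gamma^s_e|$. If $t+1<s$, some free edge $e$ therefore satisfies

$$0<\frac{\Delta_{t+1}}{nHf}\le|\gamma^s_e|\le2\Delta_t . \tag{11}$$

Charge the step to such an edge.

**Counting the charges.** Suppose that steps $t_1<\dots<t_p$ of our type are charged to the same edge $e$, with $p\ge2$. By (10) and (11),

$$|\gamma^s_e|\le2\Delta_{t_p}\le2^{3-p}\Delta_{t_1+1}\le2^{3-p}\,nHf\,|\gamma^s_e| .$$

As $f\le n^2$, this gives $p\le K$. Each type thus accounts for at most $fK+1$ steps, so $t^*\le K^k(fK+1)$. The stated bound follows from (8).

Finally, with zapping, every step reaches $v$ with probability at least $c/n$, so all hitting times are at most $n/c$. ∎

The exponent has to grow with $k$. Fix $k\ge2$ and let $c$ tend to $0$. Theorem 2 applies with some $B=\Theta(\log(1/c)/\log\log(1/c))$. The resulting instances have $f=\Theta(B)$ and $\log(n/c)=\Theta(\log(1/c))$, and PI makes

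$$\Omega\!\left(f\left(\frac{\log(1/c)}{\log\log(1/c)}\right)^{k-2}\right)$$

iterations on them. Hence $k+1$ cannot be replaced in Theorem 4 by any exponent below $k-2$.

### 3.2 A bounded number of controlled nodes

**Theorem 5.** *For every $c\in[0,1)$, the edge rule solves PRO with $k$ controlled nodes and $f$ free edges in at most*

$$\sum_{j=0}^{k}\binom fj+f+2$$

*iterations. The same holds for the node rule with $2k$ in place of $k$.*

*Proof.* The evaluation equations of the uncontrolled, non-target nodes do not depend on the policy. Since the initial policy is proper, they have a unique solution once the hitting times $\xi\in\mathbb R^k$ of the controlled nodes are given. Thus $\varphi$ is an affine function of $\xi$, and this function is the same for all policies. By (1), so is the advantage of each edge leaving a controlled node.

The choices of the edge rule at the controlled nodes are therefore determined by which of at most $f$ fixed affine inequalities hold at $\xi$. By the standard count of cells in a hyperplane arrangement, $f$ affine inequalities on $\mathbb R^d$ produce at most $\sum_{j\le d}\binom fj$ patterns [Mat02].

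The policies $\mu_1,\dots,\mu_{t^*}$ have distinct hitting-time vectors, so their patterns are distinct. This bounds $t^*$, and (8) concludes the proof for the edge rule.

For the node rule, regard the $k$ thresholds as additional variables. The conditions $g_e\ge\theta_u$ are then fixed affine inequalities on $\mathbb R^{2k}$, and the same argument applies. ∎

Since $\sum_{j\le k}\binom fj\le(3f/k)^k$ for $f\ge k$, Theorem 5 gives the upper bound on $I(k,f)$ announced in the introduction. Theorem 2 with $B=\lfloor f/(3k)\rfloor$ gives the lower bound.

For each fixed $k\ge2$, the worst-case exponent of the edge rule thus lies between $\max(k-1,3/2)$ and $k$. We have not determined its exact value. Theorem 3 shows that it is not always $k-1$.

## References

[A+20] K. Ashutosh, S. Consul, B. Dedhia, P. Khirwadkar, S. Shah, S. Kalyanakrishnan. Lower bounds for policy iteration on multi-action MDPs. CDC, 2020.

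[BP98] S. Brin, L. Page. The anatomy of a large-scale hypertextual Web search engine. WWW, 1998.

[CJB09] B. C. Csáji, R. M. Jungers, V. D. Blondel. PageRank optimization by edge selection. arXiv:0911.2280.

[CY23] M. Christ, M. Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. STOC, 2023. arXiv:2212.00083.

[FABG10] O. Fercoq, M. Akian, M. Bouhtou, S. Gaubert. Ergodic control and polyhedral approaches to PageRank optimization. arXiv:1011.2348.

[Fea10] J. Fearnley. Exponential lower bounds for policy iteration. ICALP, 2010.

[Fri09] O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. LICS, 2009.

[HDJ] R. Hollanders, J.-C. Delvenne, R. M. Jungers. Extended abstract on the complexity of PageRank Optimization, companion to [HDJ11].

[HDJ11] R. Hollanders, J.-C. Delvenne, R. M. Jungers. Policy Iteration is well suited to optimize PageRank. arXiv:1108.3779.

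[HMZ13] T. D. Hansen, P. B. Miltersen, U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. Journal of the ACM, 2013.

[How60] R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[KY76] D. E. Knuth, A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity*, 1976.

[Mat02] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[PY15] I. Post, Y. Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. Mathematics of Operations Research, 2015.

[Ye11] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. Mathematics of Operations Research, 2011.

[ZY26] H. Zhong, Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147.
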